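# Evaluation of entire D-finite functions with reduced cancellation in every direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gawronski, Müller and Reinhard reduce the cancellation in the Taylor series of an entire function by rewriting it as a quotient of well-conditioned series. Chevillard and Mezzarobba did this for the Airy function on the positive axis, and asked which D-finite functions can be treated systematically. We show that every entire D-finite function $y(z)$ can be treated, in all directions, once the numerator may be a finite sum of series multiplied by exponentials. The series are entire and D-finite in a root of $|z|$, they have the same order of growth as $y$, and their condition numbers tend to $1$. The final addition loses $O(\log|z|)$ bits on average along each ray. No plain quotient achieves this for $\operatorname{Ai}(-x)$ or $J_0(x)$. For a fixed function and ray, and given finitely many constants, the formula and its coefficients can be evaluated with logarithmically many guard bits.

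---

Let $G(x)=\sum G_nx^n$ be an entire function, and write $G^\sharp(x)=\sum|G_n|x^n$. When the series is summed in floating-point arithmetic at $x>0$, rounding errors are amplified by the *condition number* $G^\sharp(x)/|G(x)|$. Its logarithm measures the number of bits lost by cancellation. For a function of order $\rho$ that decays or oscillates, this loss is typically proportional to $x^\rho$.

Multiplication by an auxiliary function can change the behaviour of a series considerably. Gabutti and Lyness [7] and Müller [13] used it to accelerate convergence. Gawronski, Müller and Reinhard [8] used it against cancellation: their "GMR method" computes $y$ as $G/F$, with $F$ chosen so that both $F$ and $G=Fy$ are well conditioned in a given direction.

Chevillard and Mezzarobba [3] found such a pair for $\operatorname{Ai}(x)$, $x>0$, and turned it into a multiple-precision algorithm. Their coefficients $G_n$ form a minimal solution of a recurrence and are computed by Miller's backward method. They left open the general construction of auxiliary series, and suggested that the minimality might have a general explanation. They also proposed looking for a subclass of the *D-finite* functions (solutions of linear differential equations with polynomial coefficients) on which the whole approach is systematic.

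In this article we show that, with one change to the form of the answer, all entire D-finite functions can be covered. If $y$ is transcendental of order $\rho$, we construct exact formulas

$$
y(z)=\frac1{F(s)}\sum_{j=1}^{J}e^{Q_j(\omega s)}\,G_j(s),\qquad z=(\omega s)^q,\quad s\ge0,\quad|\omega|=1, \tag{1}
$$

finitely many of which cover the plane. The $Q_j$ are polynomials and $F$ is a Mittag-Leffler function. The $G_j$ are entire D-finite series, depending on $\omega$, whose condition numbers tend to $1$. At precision $p$, each series needs $O(|z|^\rho+p)$ terms. The exponentials are harmless, since argument reduction applies to them. We make no assumption on the zeros of $y$, its Stokes constants, or the order of its equation.

The change of form cannot be avoided. We prove that any quotient formula for $\operatorname{Ai}(-x)$ or $J_0(x)$ with the same order of growth still loses a multiple of $x^\rho$ bits. We also explain the instability met in [3]: every cancellation-free formula of this kind for $\operatorname{Ai}(x)$, $x>0$, involves a recurrence that is unstable in the forward direction.

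The main step is to split $y$ exactly into *entire* D-finite pieces, each carrying a single exponential in a given sector. Its closest relatives are the convergent expansions obtained by decomposing Laplace integrals, namely Hadamard expansions [16], [1] and dyadic factorial series [4]. These involve series of incomplete gamma functions or infinitely many factorial series, whereas (1) involves finitely many power series. To our knowledge, no formula like (1) was known in this generality. Our subject is conditioning, and we claim no improvement on the bit complexity of van der Hoeven's algorithms [9], [10].

Sec. I gives the lower bound for quotients. Sec. II splits $y$, and Sec. III constructs the series and proves the main result, Theorem 2. Sec. IV deals with the coefficients. Sec. V assembles the algorithm and gives explicit formulas for $J_\nu(x)$ and $\operatorname{Ai}(-x)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

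## I. The GMR method and its limit

Whatever the entire function $F$, the product $G=Fy$ inherits the zeros of $y$. We show that positive zeros alone force cancellation. The statement is a local analogue of Schur's bound on the number of real zeros of a polynomial (see [6]).

**Notation 1.** Let $G\neq0$ be entire. The mean index of its terms is $N(x)=\sum n|G_n|x^n/G^\sharp(x)$. For $X>0$, let $I=[Xe^{-\pi/2},Xe^{\pi/2}]$ and $\chi(x)=\cos\log(x/X)$. Set

$$
Z=\sum_{x\in I,\ G(x)=0}\chi(x),\qquad \Lambda=\int_I\chi(x)\log\frac{G^\sharp(x)}{|G(x)|}\,\frac{dx}{x}.
$$

Thus $Z$ is a weighted count of zeros, and $\Lambda/2$ is an average of the loss near $X$.

**Theorem 1.** *With $N=N(Xe^{\pi/2})$, we have $\pi^2Z^2\le\Lambda(\Lambda+2N)$.*

*Proof.* The function $m(u)=\log G^\sharp(Xe^u)$ is convex, and $m'(u)=N(Xe^u)\ge0$. For $w=u+i\theta$, let

$$U(w)=m(u)-\log|G(Xe^w)|\ge0.$$

Its Laplacian is $m''(u)$ minus $2\pi$ times the counting measure of the zeros.

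Fix $h>0$. Let $\psi=\cos u\,\sinh(h-|\theta|)$ on the rectangle $|u|\le\pi/2$, $|\theta|\le h$, and $\psi=0$ outside. This function is harmonic in each half of the rectangle. Its Laplacian consists of a positive measure on the boundary and the measure $-2\cosh h\cos u\,du$ on the segment $\theta=0$. Green's formula gives

$$
-2\Lambda\cosh h\le\int U\,\Delta\psi=\int\psi\,\Delta U\le2(\cosh h-1)N-2\pi Z\sinh h.
$$

In the last step we used $\int_{-\pi/2}^{\pi/2}m''(u)\cos u\,du\le N$ and dropped the zeros off the segment. Hence $\pi Z\tanh h+N/\cosh h\le\Lambda+N$. The supremum of the left-hand side over $h$ is $(\pi^2Z^2+N^2)^{1/2}$. ∎

**Corollary 1.** *Let $y\ne0$ be entire, with at least $cX^\rho$ zeros in $[X,2X]$ for all large $X$, where $\rho>0$. Let $G=Fy$ with $F\neq0$ entire. If $G=O(\exp(C|z|^\rho))$, then $\Lambda\ge cX^\rho$ for large $X$. If instead $\Lambda=O(\log X)$, then $N(X)\ge cX^{2\rho}/\log X$ for large $X$.*

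*Proof.* We have $Z\ge cX^\rho$. In the first case, convexity gives $N(x)\le\log G^\sharp(ex)-\log G^\sharp(x)=O(x^\rho)$. Both claims follow from Theorem 1. ∎

This applies to $\operatorname{Ai}(-x)$ with $\rho=3/2$ and to $J_0(x)$ with $\rho=1$. The oscillation must therefore be taken out of the series.

## II. Splitting a D-finite function

From now on, $y$ is transcendental, entire and D-finite. Its order $\rho$ is then a positive rational number, and its type is finite [20, Chap. IV].

Choose $q\ge1$ such that $k=q\rho$ is an integer and the substitution $z=\zeta^q$ removes the ramification of the exponential parts of the equation at infinity. Then $Y(\zeta)=y(\zeta^q)$ is annihilated by an operator $L$ with polynomial coefficients, of the same order $d$ as the original equation.

**Notation 2.** We write $\mathcal E_k$ for the set of entire D-finite functions that are $O(\exp(C|\zeta|^k))$ for some $C$. It is a ring [19, Sec. 6.4], and it contains $Y$.

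We use the Hukuhara–Turrittin theorem [21, Theorem 19.1] in the following form.

**Lemma 1.** *Every direction is interior to a sector in which, for large $|\zeta|$, the operator $L$ has a basis of solutions*

$$
f_j(\zeta)=e^{Q_j(\zeta)}\zeta^{\alpha_j}(\log\zeta)^{m_j}(1+o(1)),\qquad1\le j\le d.
$$

*The $Q_j$ are polynomials without constant term, independent of the sector, and the triples $(Q_j,\alpha_j,m_j)$ are distinct. The matrix $(e^{-Q_j}f_j^{(l)})_{0\le l<d,\,1\le j\le d}$ and its inverse are $O(|\zeta|^C)$.*

Distinct triples are obtained by putting the formal solutions in echelon form. The bound on the inverse holds because the formal Wronskian is nonzero.

Some solutions of $L$ may have larger order than $Y$. We call $f_j$ *tame* if $\deg Q_j\le k$, and *wild* otherwise. Given a basis, each solution is the sum of a tame part and a wild part.

A ray is *generic* if the leading terms of all nonzero polynomials $Q_j$ and $Q_j-Q_l$ have nonzero real part on it. Only finitely many rays are not generic.

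**Lemma 2.** *Let $f=\sum c_jf_j$ be $O(\exp(C|\zeta|^k))$ along a generic ray inside the sector. If $f_j$ is wild and $c_j\ne0$, then the leading term of $Q_j$ has negative real part on that ray. In particular, the wild part of $f$ is $O(\exp(-c|\zeta|^{k+1}))$ in a narrow sector around the ray.*

*Proof.* Assume $f\neq0$, and let $r=|\zeta|$. Among the distinct polynomials $Q_j$ with $c_j\ne0$, one, say $Q$, has a real part that exceeds all the others by at least $cr$ for large $r$. Along the ray,

$$
e^{-Q}f=r^\beta(\log r)^m\Big(\sum_lc'_l\,r^{i\tau_l}+o(1)\Big),
$$

where the sum is nonempty, the $c'_l$ are nonzero, and the $\tau_l$ are distinct real numbers. Such a sum does not tend to $0$. Hence $\operatorname{Re}Q\le Cr^k$ along a sequence $r\to\infty$. This excludes $\operatorname{Re}Q_j\ge cr^{k+1}$ whenever $c_j\neq0$. ∎

The $f_j$ are usually not entire. The next proposition replaces a tame solution by an entire function, up to an error whose rate of decay we may choose. Its proof uses the Cauchy–Heine transform of summability theory [2]. After a rotation of $\zeta$, we assume that the direction of interest is the positive axis. We fix a sector $S$ around it and a basis as in Lemma 1.

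**Proposition 1.** *Let $f$ be a linear combination of the tame basis solutions on $S$. There is $\delta>0$ such that, for every sufficiently large $b$, some $\tilde f\in\mathcal E_k$ satisfies*

$$
\tilde f(\zeta)-f(\zeta)=O(|e^{-b\zeta^k}|),\qquad\zeta\to\infty,\quad|\arg\zeta|\le2\delta.
$$

*Moreover, $L\tilde f=Pe^{-b\zeta^k}$ for a polynomial $P$.*

*Proof.* Choose nonzero generic angles $-\pi<\theta_0<\dots<\theta_M<\pi$ such that $\theta_0<0<\theta_M$, $\cos k\theta_0<0$ and $\cos k\theta_M<0$. Take the subdivision fine enough that each $[\theta_{l-1},\theta_l]$ is interior to a sector of Lemma 1, using $S$ for the interval that contains $0$. For a large fixed $r_0$, let

$$
\Sigma_l=\{\zeta:\ |\zeta|>r_0,\ \theta_{l-1}<\arg\zeta<\theta_l\},\qquad1\le l\le M.
$$

We attach a tame solution $g_l$ to each $\Sigma_l$. On the sector that meets the positive axis, it is $f$. Moving outwards in both directions, we expand the current solution in the basis of the next sector and keep its tame part. Finally, we set $g_0=g_{M+1}=0$.

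Each $g_l$ is $O(\exp(C|\zeta|^k))$ on a sector slightly wider than $\Sigma_l$. For $0<l<M$, Lemma 2 shows that $g_{l+1}-g_l=O(\exp(-c|\zeta|^{k+1}))$ around the ray $\theta_l$. Around the two extreme rays, $e^{b\zeta^k}$ decays. Consequently, for all large $b$,

$$
e^{b\zeta^k}(g_{l+1}-g_l)=O(e^{-|\zeta|})\quad\text{in a narrow sector around the ray }\theta_l,\quad0\le l\le M. \tag{2}
$$

Let $h=e^{b\zeta^k}g_l$ on $\Sigma_l$, and $h=0$ outside the closures of these sectors. Let $\Gamma$ be the union of the rays and arcs that bound the $\Sigma_l$, with any orientation. Define

$$
K(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{h_+(w)-h_-(w)}{w-\zeta}\,dw,
$$

where $h_+$ and $h_-$ are the boundary values from the left and from the right. The integral converges by (2). By Plemelj's formula, $K$ has the same jumps as $h$. Hence $H=h-K$ continues analytically across $\Gamma$, except possibly at its finitely many vertices. There it grows at most logarithmically, so $H$ is entire.

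The function $K$ and each of its derivatives are bounded as $\zeta\to\infty$ off $\Gamma$. This is clear at distance at least $1$ from $\Gamma$. When $\zeta$ is closer to a ray, we move a piece of that ray away from $\zeta$. This is allowed because the jump is analytic and satisfies (2) around the ray. It follows that $H=O(\exp(C|\zeta|^k))$.

The operator $L_b=e^{b\zeta^k}Le^{-b\zeta^k}$ has polynomial coefficients and annihilates $h$ off $\Gamma$. Thus the entire function $L_bH=-L_bK$ has polynomial growth, and is a polynomial $P$.

Set $\tilde f=e^{-b\zeta^k}H$. Then $L\tilde f=Pe^{-b\zeta^k}$, so $(\partial_\zeta+bk\zeta^{k-1})^nL$ annihilates $\tilde f$ for $n>\deg P$. Hence $\tilde f\in\mathcal E_k$. Around the positive axis, $\tilde f-f=-e^{-b\zeta^k}K$, which gives the estimate. ∎

The errors made in these replacements add up to an entire function, because $Y$ is entire. They can therefore be absorbed into one of the pieces.

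**Corollary 2.** *There are $\delta>0$ with $2k\delta\le\pi/3$, an integer $1\le J\le d$, and functions $\Phi_j\in\mathcal E_k$ such that, after renumbering the basis,*

$$
Y=\sum_{j=1}^Je^{Q_j}\Phi_j\ \text{ on }\mathbb C,\qquad \Phi_j(\zeta)\sim c_j\zeta^{\alpha_j}(\log\zeta)^{m_j}\ \text{ uniformly for }|\arg\zeta|\le2\delta.
$$

*Here $\deg Q_j\le k$, and $c_j\neq0$ is the coordinate of $Y$ on $f_j$.*

*Proof.* Write $Y=\sum c_jf_j$ on $S$. Lemma 2 applies on every generic ray of $S$. Since a cosine changes sign at its zeros, the leading term of each wild $Q_j$ that occurs has negative real part throughout the interior of $S$. So the wild part of $Y$ is $O(\exp(-c|\zeta|^{k+1}))$ in a sector around the positive axis.

The tame part is nonzero. Otherwise the mean of $\log|Y|$ on $|\zeta|=r$ would be at most $Cr^k-cr^{k+1}$, contradicting Jensen's formula. Write this part as $\sum_{j\le J}c_jf_j$ with all $c_j\neq0$.

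Apply Proposition 1 to $f_2,\dots,f_J$, with a common small $\delta$. For $|\arg\zeta|\le2\delta$, the errors are $O(e^{-b|\zeta|^k/2})$. Take $b/2$ larger than the moduli of the coefficients of $\zeta^k$ in $Q_1,\dots,Q_J$, and set

$$
\Phi_j=c_je^{-Q_j}\tilde f_j\quad(j\ge2),\qquad\Phi_1=e^{-Q_1}\Big(Y-\sum_{j\ge2}c_j\tilde f_j\Big).
$$

These functions lie in $\mathcal E_k$. Each differs from $c_je^{-Q_j}f_j$ by an exponentially small term in the sector. ∎

## III. The auxiliary series $F$ and the modified series $G_j$

The $\Phi_j$ vary slowly near the positive axis. They can be large in other directions, so their Taylor series may still cancel. One family of auxiliary series corrects this in all cases. For $a>0$, let

$$
F(s)=\sum_{n\ge0}F_ns^n,\qquad F_n=\frac{a^{n/k}}{\Gamma(1+n/k)},\qquad (n+k)F_{n+k}=akF_n. \tag{3}
$$

This is the Mittag-Leffler function $E_{1/k}(a^{1/k}s)$. It has positive coefficients and lies in $\mathcal E_k$. By [5, Sec. 18.1],

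$$
F(\zeta)=ke^{a\zeta^k}+O(1)\ \text{ for }|\arg\zeta|\le\frac{\pi}{2k},\qquad F(\zeta)=O(1)\ \text{ elsewhere}. \tag{4}
$$

The next estimate is a saddle point computation. For $k=1$ it is a form of analytic depoissonization [11].

**Proposition 2.** *Let $\Phi$ be entire and $O(\exp(\tau|\zeta|^k))$. Assume that $\Phi(\zeta)\sim\varphi(\zeta)=c_0\zeta^\alpha(\log\zeta)^m$ uniformly for $|\arg\zeta|\le2\delta$, where $c_0\ne0$ and $2k\delta\le\pi/3$. Let $a(1-\cos k\delta)>\tau$, and set $G(s)=F(s)\Phi(\omega s)$ and $r_n=(n/(ak))^{1/k}$. Then, uniformly for $|\omega|=1$ and $|\arg\omega|\le\delta$,*

$$
G_n\sim F_n\,\varphi(\omega r_n)\quad(n\to\infty),\qquad G^\sharp(s)\sim|G(s)|\quad(s\to+\infty).
$$

*Proof.* Put $r=r_n$ and $v=ar^k=n/k$. Cauchy's formula reads

$$
G_n=\frac1{2\pi r^n}\int_{-\pi}^\pi F(re^{i\theta})\,\Phi(\omega re^{i\theta})\,e^{-in\theta}\,d\theta.
$$

The range $|\theta|\ge\delta$ and the $O(1)$ term of (4) contribute $O(\exp((a\cos k\delta+\tau)r^k))=O(e^{(1-c)v})$ to the integral. What remains is

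$$
ke^v\varphi(\omega r)\int_{-\delta}^\delta\exp\big(v(e^{ik\theta}-1-ik\theta)\big)\,e^{i\alpha\theta}(1+o(1))\,d\theta,
$$

with a uniform $o(1)$. Substitute $u=k\theta\sqrt v$. The first exponential tends to $e^{-u^2/2}$ and is bounded by $e^{-u^2/3}$. Dominated convergence gives

$$G_n\sim\frac{e^v}{r^n\sqrt{2\pi v}}\,\varphi(\omega r).$$

Since $r^n=(v/a)^v$, Stirling's formula identifies the first factor with $F_n(1+o(1))$.

In particular, $|G_n|\le C(n+1)^CF_n\le C_\eta(1+\eta)^nF_n$ for every $\eta>0$. Fix $\lambda>0$ with $\lambda\neq1$, and let $n_\lambda=ak\lambda^ks^k$. Consider the indices $n\ge n_\lambda$ if $\lambda>1$, and $n\le n_\lambda$ if $\lambda<1$. For these, $\lambda^{n-n_\lambda}\ge1$. Their contribution to $G^\sharp(s)$, or to $F(s)$, is therefore at most

$$
C_\eta\lambda^{-n_\lambda}F((1+\eta)\lambda s)=O\Big(\exp\big(as^k\lambda^k((1+\eta)^k-k\log\lambda)\big)\Big).
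$$

As $\lambda^k(1-k\log\lambda)<1$, this is exponentially small compared with $F(s)$ when $\eta$ is small.

So only the indices with $r_n/s$ arbitrarily close to $1$ matter. For them, $|G_n|/(F_n|\varphi(\omega s)|)$ is arbitrarily close to $1$ when $s$ is large. Hence $G^\sharp(s)\sim F(s)|\varphi(\omega s)|\sim|G(s)|$. ∎

We can now state the main result. Recall that $s^k=|z|^\rho$ in (1).

**Theorem 2.** *Let $y$ be a transcendental entire D-finite function, with $q$, $k$ and $d$ as in Sec. II. The unit circle is a finite union of arcs, each of which comes with a number $a>0$, an integer $J\le d$, polynomials $Q_1,\dots,Q_J$ of degree at most $k$, and functions $\Phi_1,\dots,\Phi_J\in\mathcal E_k$, with the following properties.*

*Let $F$ be given by (3), and let $G_j(s)=F(s)\Phi_j(\omega s)\in\mathcal E_k$. Then (1) holds for all $s\ge0$ and all $\omega$ in the arc. Moreover, uniformly in $\omega$:*

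*(a) The condition number $G_j^\sharp(s)/|G_j(s)|$ tends to $1$ as $s\to\infty$.*

*(b) For $s\ge1$ and $p\ge1$, the first $O(s^k+p)$ terms give $F(s)$ and $G_j(s)$ with errors at most $2^{-p}F(s)$ and $2^{-p}G_j^\sharp(s)$.*

*(c) Let $A(s)=F(s)^{-1}\sum_j|e^{Q_j(\omega s)}|\,G_j^\sharp(s)$ be the sum of the moduli of all terms in (1). Then*

$$
\int_s^{s+1}\log\frac{A(u)}{|Y(\omega u)|}\,du=O(\log s),\qquad s\to\infty.
$$

Some averaging is needed in (c), since the integrand is infinite at the zeros of $y$.

*Proof.* Corollary 2 and Proposition 2, with one large $a$ for all $j$, give (1) and (a) on an arc around any direction. Finitely many such arcs cover the circle.

For (b), both $F_n$ and the coefficients of $G_j$ are bounded by $(Cn^{-1/k})^n$ for $n\ge1$. So the term of index $n\ge(2Cs)^k$ is at most $2^{-n}$. For $s\ge1$, the sums $F(s)$ and $G_j^\sharp(s)$ are at least the modulus of their first nonzero coefficient, which does not depend on $\omega$.

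For (c), let $A_0(\zeta)=\max_{j\le J}|e^{Q_j(\zeta)}|$. For large arguments in the sector, we have $A(s)\le s^CA_0(\omega s)$ and $|Y(\zeta)|\le|\zeta|^CA_0(\zeta)$. Let $\zeta_0=\omega s$ and $\varepsilon=s^{-k}$. On the disc $D$ of centre $\zeta_0$ and radius $4\varepsilon$, the function $A_0$ varies by a bounded factor.

The bound on the inverse matrix in Lemma 1 gives $A_0(\zeta_0)\le s^C\max_{l<d}|Y^{(l)}(\zeta_0)|$. By Cauchy's inequalities, some $\zeta_1$ with $|\zeta_1-\zeta_0|=\varepsilon$ satisfies $|Y(\zeta_1)|\ge s^{-C}A_0(\zeta_0)$. Thus, for a suitable $C$, the function

$$U=\log\frac{s^CA_0(\zeta_0)}{|Y|}$$

is nonnegative and superharmonic on $D$, and $U(\zeta_1)=O(\log s)$.

The mean of such a function on the segment $[\zeta_0-\varepsilon\omega,\zeta_0+\varepsilon\omega]$ is at most an absolute constant times $U(\zeta_1)$. By the Riesz decomposition, it is enough to check this for positive harmonic functions and for Green functions of $D$. Harnack's inequality settles the former, and also the latter when the pole is at distance at least $2\varepsilon$ from $\zeta_0$. For closer poles, the mean is bounded above and the value at $\zeta_1$ is bounded below.

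Therefore $\log(A(u)/|Y(\omega u)|)$ has mean $O(\log s)$ on $[s-\varepsilon,s+\varepsilon]$. Covering $[s,s+1]$ by such intervals proves (c). ∎

## IV. Evaluation of the modified series

Being D-finite, the $G_j$ have coefficients that satisfy linear recurrences with polynomial coefficients. We first show that, for the Airy function, no choice of series makes all these recurrences stable in the forward direction. In the next statement, the *type* of a series $G$ is $\operatorname{tp}G=\limsup_{s\to+\infty}s^{-3}\log G^\sharp(s)$, possibly infinite.

**Proposition 3.** *Let $F$ and $G_1,\dots,G_J$ be any nonzero elements of $\mathcal E_3$, and let $Q_1,\dots,Q_J$ be polynomials of degree at most $3$. Assume that*

$$
F(s)\operatorname{Ai}(s^2)=\sum_je^{Q_j(s)}G_j(s),\qquad\sum_j|e^{Q_j(s)}|\,G_j^\sharp(s)\le e^{o(s^3)}\,|F(s)\operatorname{Ai}(s^2)|
$$

*as $s\to+\infty$. Then, for some $j$, every linear recurrence with polynomial coefficients satisfied by the coefficients of $G_j$ has a solution whose generating series has type at least $\operatorname{tp}G_j+4/3$.*

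*Proof.* Let $h(f)=\limsup_{s\to+\infty}s^{-3}\log|f(s)|$, and let $\beta_j$ be the real part of the coefficient of $s^3$ in $Q_j$. The hypothesis gives

$$
\beta_j+\operatorname{tp}G_j\le h(F)-2/3\quad\text{for all }j. \tag{5}
$$

Take a differential equation satisfied by $F$, $\operatorname{Ai}(s^2)$, the $G_j$ and the $e^{Q_j}$. Its solutions on a far part of the positive axis generate a Picard–Vessiot extension of $\mathbb C(s)$. Let $\mathcal G$ be the identity component of its Galois group. The Galois group of Airy's equation is the connected group $\mathrm{SL}_2$ [18]. So $\mathcal G$ acts on the span of $\operatorname{Ai}(s^2)$ and $\operatorname{Bi}(s^2)$ through all of $\mathrm{SL}_2$.

Consider two conditions on $\sigma\in\mathcal G$: that $\sigma\operatorname{Ai}(s^2)$ is not a multiple of $\operatorname{Ai}(s^2)$, and that $h(\sigma F)\ge h(F)$. Each says that a vector avoids a linear subspace, and each holds for some $\sigma$. They define nonempty Zariski-open subsets of the irreducible variety $\mathcal G$, so some $\sigma$ satisfies both.

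Apply this $\sigma$ to the identity. It multiplies each $e^{Q_j}$ by a constant, while $\sigma\operatorname{Ai}(s^2)$ is asymptotic to a nonzero multiple of $\operatorname{Bi}(s^2)$. Hence $\beta_j+h(\sigma G_j)\ge h(F)+2/3$ for some $j$. By (5),

$$h(\sigma G_j)\ge\operatorname{tp}G_j+4/3.$$

Now let $\sum_lb_l(n)u_{n-l}=0$ be a recurrence for the coefficients of $G_j$. After multiplication by a polynomial in $n$, it holds for all $n\in\mathbb Z$. The operator $\sum_lb_l(s\partial_s)s^l$ then annihilates $G_j$, and hence $\sigma G_j$. It therefore has a formal solution whose exponential part has leading term $\lambda s^\mu$, where either $\mu>3$, or $\mu=3$ and $|\lambda|\ge\operatorname{tp}G_j+4/3$.

Substituting this solution gives $\sum_l\operatorname{lc}(b_l)(\mu\lambda)^{\deg b_l}=0$. Here $\operatorname{lc}$ is the leading coefficient, and $l$ runs over the indices that maximize $l+\mu\deg b_l$. Equivalently, $\sum_l\operatorname{lc}(b_l)\xi^l=0$ for $\xi=(\mu\lambda)^{-1/\mu}$. This is the characteristic equation of the recurrence for the behaviour $u_{n-1}/u_n\approx\xi n^{1/\mu}$.

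The Perron–Kreuser theorem [22, App. B] now provides a solution with $\limsup(n!^{1/\mu}|u_n|)^{1/n}=|\mu\lambda|^{1/\mu}$. Its generating series has type $|\lambda|$ if $\mu=3$, and infinite type if $\mu>3$. ∎

The bound is attained in [3], where $G(s^2)$ has type $2/3$ and the dominant solutions of the recurrence have type $2$. The instability found there is thus intrinsic. The coefficients need not be minimal, however, as Sec. V will show.

We therefore use a backward sweep followed by a forward sweep. The idea is due to Olver [15], and we use it in the decoupling form described by Mattheij [12].

Our model is complex floating-point arithmetic with $t$ bits and unbounded exponents. Field operations, real roots and exponentials have relative error $O(2^{-t})$. A program may use finitely many fixed constants, supplied at the working precision, like $\Gamma(2/3)$ in [3].

Let $(u_n)$ be a sequence of polynomial growth that satisfies a linear recurrence with polynomial coefficients. We may assume it is not eventually zero. For large $n$, write the recurrence as $U_{n+1}=M(n)U_n$, where $M$ is an invertible rational matrix and $u_n$ is the first entry of $U_n$.

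By the formal classification of difference systems [17, Chap. 6], there are an integer $\kappa\ge1$ and an invertible matrix $T$ over $\mathbb C((n^{-1/\kappa}))$ such that $T(n+1)^{-1}M(n)T(n)$ is block diagonal. Each block is a nonzero scalar series $\lambda(n)$ times $I+O(1/n)$. Truncate $T$ at an order high enough that the transformed matrix $B(n)$ has this form up to $O(1/n)$.

Since $|\lambda(n)|^2$ is a real series in $n^{-1/\kappa}$, either $|\lambda(n)|\le1+O(1/n)$ or $|\lambda(n)|\ge1+cn^{1/\kappa-1}$. Group the blocks into these two classes, and split $V_n=T(n)^{-1}U_n$ accordingly as $(V_n',V_n'')$. With $\gamma_n=cn^{1/\kappa-1}$ for a small $c$, we have for $n\ge n_0$, in Euclidean operator norm,

$$
\|B_{11}\|\le1+\frac Cn,\qquad\|B_{12}\|,\ \|B_{21}\|\le\frac Cn,\qquad\|B_{22}^{-1}\|\le1-2\gamma_n. \tag{6}
$$

Either class may be empty. Define $\Psi_n(X)=(B_{22}-XB_{12})^{-1}(XB_{11}-B_{21})$, with $B=B(n)$.

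> **Algorithm 1: Evaluation of the coefficients**
>
> **Input:** integers $N,p\ge1$. **Output:** approximations of $u_0,\dots,u_N$.
>
> 1. Set $R=\lceil C_1(N+p^\kappa)\rceil$ and $t=p+\lceil C_2\log R\rceil$.
> 2. Set $X_R=0$. For $n=R-1,\dots,n_0$, set $X_n=\Psi_n(X_{n+1})$.
> 3. Set $v_{n_0}=V'_{n_0}$. For $n=n_0,\dots,N-1$, set $v_{n+1}=(B_{11}+B_{12}X_n)v_n$.
> 4. Return the first entry of $T(n)(v_n,X_nv_n)$ for $n\ge n_0$, and stored values for $n<n_0$.

**Proposition 4.** *For large enough constants $n_0$, $C_1$ and $C_2$, Algorithm 1 run at precision $t$ returns each $u_n$, $n\le N$, with absolute error at most $2^{-p}$.*

*Proof.* Let $\|X\|,\|\tilde X\|\le1$. A direct computation gives

$$
\Psi_n(X)-\Psi_n(\tilde X)=(B_{22}-XB_{12})^{-1}(X-\tilde X)\big(B_{11}+B_{12}\Psi_n(\tilde X)\big).
$$

As $n\gamma_n\to\infty$, it follows from (6) that, for large $n_0$, three quantities are at most $1-\gamma_n$ on the unit ball: the norm of $(B_{22}-XB_{12})^{-1}$, the norm of $\Psi_n(X)$, and the Lipschitz constant of $\Psi_n$.

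Consider first exact arithmetic, and let $W_n=V_n''-X_nV_n'$. The definition of $\Psi_n$ yields

$$
W_{n+1}=(B_{22}-X_{n+1}B_{12})W_n,\qquad V'_{n+1}=(B_{11}+B_{12}X_n)V'_n+B_{12}W_n.
$$

The vector $W_R=V_R''$ is $O(R^C)$, by the growth assumption. So the first relation gives

$$\|W_n\|\le R^C\exp\big(-c(R^{1/\kappa}-N^{1/\kappa})\big),\qquad n\le N.$$

Line 3 is the second relation with $W_n$ omitted. Its matrices have norm at most $1+C/n$, so their products amplify any error by at most $R^C$.

We turn to rounding. With inverses computed by Cramer's rule, each step is a formula of fixed size. Its intermediate values are at most $R^C$ and its divisors at least $R^{-C}$ in modulus. It therefore commits an absolute error at most $R^C2^{-t}$. For large $C_2$ this is less than $\gamma_n$, so the computed $X_n$ stay in the unit ball. There $\Psi_n$ is a contraction, and the errors of line 2 at worst add up.

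Altogether, the error is at most $R^C\big(2^{-t}+\exp(-c(R^{1/\kappa}-N^{1/\kappa}))\big)$. Line 1 makes this at most $2^{-p}$. ∎

## V. Complete algorithm

**Theorem 3.** *Fix $y$ and $\omega$ as in Theorem 2. There are an integer $\kappa$ and a program, using finitely many constants that depend only on $y$ and $\omega$, with the following property. Given $s\ge1$ and $p\ge1$, it returns $y((\omega s)^q)$ with error at most $2^{-p}A(s)$. It works at precision $p+O(\log(p+s))$. It uses $O(s^k+p^\kappa)$ operations for the coefficients and $O(s^k+p)$ for everything else.*

By Theorem 2(c), the result has $p-O(\log s)$ correct bits on average.

*Proof.* Truncate the series after $N=O(s^k+p)$ terms, so that their tails contribute at most $2^{-p-1}A(s)$. Let $G$ be one of the $G_j$. For $0\le l<k$, the sequence $(G_{kn+l}/F_{kn+l})_n$ satisfies a linear recurrence with polynomial coefficients, because $F_{kn+l}$ is hypergeometric in $n$. It has polynomial growth by Proposition 2.

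Algorithm 1 thus computes the ratios $G_n/F_n$ with absolute error $2^{-p'}$. This changes $G(s)$ by at most $2^{-p'}F(s)$. By Proposition 2, $F(s)\le(2s)^CG^\sharp(s)$ for $s\ge1$. So $p'=p+O(\log 2s)$ suffices.

The terms $F_ns^n$ are obtained from (3) with relative error $O(N2^{-t})$. Summation then gives $F(s)$ with relative error $O(N2^{-t})$, and adds $O(N2^{-t})G^\sharp(s)$ to the error on $G(s)$. Each exponential has relative error $O(s^k2^{-t})$. These rounding errors contribute $O(N2^{-t})A(s)$ to (1), which is small enough for $t=p+O(\log(p+s))$. ∎

When an integral representation is available, the splitting can be written down directly. We do so for Bessel functions, which gives the half of the real axis not treated in [3].

**Proposition 5.** *Let $-1/2<\nu\le1/2$ and $\mu=\nu+1/2$. With principal powers, set*

$$
m_n=(1-i)\int_0^1\big(2-(1+i)u\big)^n\,\big(2u(1-i+iu)\big)^{\mu-1}\,du.
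$$

*Then, for all $s>0$,*

$$
J_\nu(s)=\frac{2(s/2)^\nu}{\sqrt\pi\,\Gamma(\mu)}\operatorname{Re}\Big(e^{(i-2)s}\sum_{n\ge0}m_n\frac{s^n}{n!}\Big). \tag{7}
$$

*The moduli of the terms of (7), prefactors included, add up to at most $2(2-\sqrt2)^{-\mu}/\sqrt{\pi s}$.*

*Proof.* Poisson's integral [14, Eq. 10.9.4] is

$$
J_\nu(s)=\frac{(s/2)^\nu}{\sqrt\pi\,\Gamma(\mu)}\int_{-1}^1e^{isv}(1-v^2)^{\mu-1}\,dv.
$$

Deform the path into the segments from $-1$ to $i$ and from $i$ to $1$. Their contributions are complex conjugates. On the second, put $v=1-(1-i)u$. Then $1-v^2=2u(1-i+iu)$ and $e^{isv}=e^{(i-2)s}e^{sw}$, where $w=2-(1+i)u$. Expanding $e^{sw}$ gives (7).

By convexity, $|w|\le2-(2-\sqrt2)u$. Also $|1-v^2|\ge2u$. Hence

$$
e^{-2s}\sum_n|m_n|\frac{s^n}{n!}\le\sqrt2\int_0^\infty e^{-(2-\sqrt2)us}(2u)^{\mu-1}\,du=\frac{2^\nu\,\Gamma(\mu)}{((2-\sqrt2)s)^{\mu}}.
$$

Multiplying by the prefactor gives the bound. ∎

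Now $\operatorname{Ai}(-x)=\frac{\sqrt x}3\big(J_{1/3}(s)+J_{-1/3}(s)\big)$ with $s=\frac23x^{3/2}$ [14, Eq. 9.6.6]. In the resulting formula, the moduli of all terms add up to at most

$$
\sqrt{2/3}\,\Big((2-\sqrt2)^{-5/6}+(2-\sqrt2)^{-1/6}\Big)\frac{x^{-1/4}}{\sqrt\pi}<2.2\,\frac{x^{-1/4}}{\sqrt\pi},\qquad x>0.
$$

The last fraction is the asymptotic amplitude of $\operatorname{Ai}(-x)$. Relative to it, the summation loses fewer than $1.2$ bits for every $x>0$, whereas Corollary 1 forces a loss of order $x^{3/2}$ on any quotient of the same order of growth.

In the notation of the proof, $1-v^2=(w-2)(w-2+2i)$. Integrating the derivative of $w^n(1-v^2)^\mu$ along the segment gives

$$
(n+2\mu)m_{n+1}-(4-2i)(n+\mu)m_n+(4-4i)\,n\,m_{n-1}=i\,2^\mu(1-i)^n.
$$

After elimination of the right-hand side, the characteristic roots are $1-i$, $2$ and $2-2i$. Laplace's method shows that $|m_n|^{1/n}\to2$. So $(m_n)$ is neither a minimal nor a dominant solution of that recurrence.

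## VI. Outlook: Towards automatic generation

The four ingredients listed in [3] were auxiliary series, their coefficients, bounds, and roundoff analysis. With (1) in place of a quotient, all four exist for every entire D-finite function. Three questions remain.

(i) *Explicit constants.* Theorem 3 proves that a program exists for each function and ray. We have not given a procedure that derives it from the differential equation. Our construction uses the knowledge of which coordinates $c_j$ vanish, and we do not know how to decide this in general.

(ii) *Uniformity in the direction.* Theorem 2 is uniform in $\omega$, but Theorem 3 is not, because the two classes of blocks in (6) can change with $\omega$.

(iii) *Functions with singularities.* The right-hand side of (1) is meromorphic in $s$. Functions with logarithmic branch points, such as $K_0$ and $E_1$, therefore need formulas of another shape.
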